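\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\bQ}{\boldsymbol{Q}}

\begin{document}

\title{When Must the User Learn the Whole Database in\\
Single-Server Multi-Message PIR with Side Information?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A user who holds $M$ of the $K$ messages on a server can privately retrieve
$D$ others by downloading $K-M$ coded messages, and then knows the entire
database. We ask when this outcome can be avoided. We consider zero-error
protocols, linear or not, whose queries are independent of the message
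contents, and we allow any message length.

We first show that some protocol leaves the user uncertain about the database
in every execution if and only if the capacity exceeds $D/(K-M)$. For
$M\geq D$ this happens exactly from a threshold $K^*$ onward, and our main
result is that $K^*=M+2D+1+O(D/2^{M-D})$. In particular, once
$M\geq D+\log_2D+O(1)$, the capacity equals $D/(K-M)$ if and only if
$K-M\leq2D$. Partition-based protocols need $K-M>D^2+D$ to save anything, a
condition that had been claimed necessary for linear protocols. We also show
that the capacity is exactly $1/2$ when $2D\leq K-M\leq D+K/(D+1)$, and that
scalar-linear protocols fall short of the capacity at $(K,D,M)=(8,2,3)$.
\end{abstract}

\section{Introduction}

Information-theoretic Private Information Retrieval (PIR) from one server costs
as much as copying the database~\cite{CGKS}. Kadhe \emph{et al.}~\cite{KGHES}
showed that the cost can drop sharply if the user already holds some messages
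and the server does not know which. This setting is called PIR with Side
Information (PIR-SI).

Heidarzadeh \emph{et al.}~\cite{HGKES} studied a user who holds $M$ out of $K$
messages and demands $D$ others. Their Generalized Reed--Solomon (GRS) Code
protocol downloads $K-M$ coded messages and lets the user decode everything.
They proved that it is optimal for $D>M$, by finding $M$ messages that
determine the whole database together with the answer. For $D\leq M$, their
Generalized Partition and Code protocol sometimes downloads less, but only if
$K-M>D^2+D$.

This suggests two questions. For which $K$, $D$, and $M$ can the user be kept
from learning the whole database? And is the need to learn everything the only
possible reason for the GRS Code protocol to be optimal? Since that protocol
also hides the identities of the side information, we are asking at the same
time when this extra privacy is free.

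\subsection{Main Contributions of This Work}

Our results concern zero-error protocols whose queries are independent of the
message contents, with no restriction on the message length. They are
summarized in Table~\ref{tbl}.

The second question has a positive answer (Theorem~\ref{thm:equiv}). Any
protocol that always leaves the user uncertain about the database, however
wasteful or nonlinear, can be turned into a vector-linear protocol that
downloads less than $K-M$. Both properties are equivalent to the existence of a
set system that we call a concealing family.

We then show that no protocol downloads less than $\min\{K-M,2D\}$, and that
this bound is attained when $K-M\leq\max\{2D,\,D+K/(D+1)\}$
(Theorem~\ref{thm:exact}). So nothing can be saved unless $M\geq D$ and
$K-M\geq2D+1$.

Our main result is that these two conditions are very nearly sufficient
(Theorem~\ref{thm:threshold}). The number of additional messages needed is at
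most a constant times $D/2^{M-D}$, and it is therefore zero when
$M\geq D+\log_2D+O(1)$. It is positive when $M=D\geq2$. In the strip
$D\leq M<D+\log_2D+O(1)$ we do not determine it exactly in general.

Finally, splitting the messages is sometimes necessary for any saving. At
$(K,D,M)=(8,2,3)$, a vector-linear protocol beats every scalar-linear one
(Theorem~\ref{thm:scalar}).

\begin{table}[t]
\caption{The capacity near the GRS rate ($c$ is an absolute constant).}
\label{tbl}
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|l|l|}
\hline
Parameters & Capacity & Protocol & Reference\\ \hline
$D>M$ & $D/(K-M)$ & GRS Code & \cite[Theorem~1]{HGKES}\\ \hline
$K-M\leq2D$ & $D/(K-M)$ & GRS Code & Theorem~\ref{thm:exact}\\ \hline
$2D\leq K-M\leq D+K/(D+1)$ & $1/2$ & Twin GRS & Theorem~\ref{thm:exact}\\ \hline
$D\leq M$ and $K-M\geq2D+1+\lfloor cD/2^{M-D}\rfloor$ & $>D/(K-M)$ &
Conceal and Fill & Theorem~\ref{thm:threshold}\\ \hline
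\end{tabular}
\end{table}

\subsection{Related Work}

For $D=1$ the capacity is $\lceil K/(M+1)\rceil^{-1}$~\cite{KGHES}.
Concurrently with~\cite{HGKES}, Li and Gastpar~\cite{LG} gave a partition-based
protocol for general $D$. They state that $K-M$ transmissions are optimal among
linear protocols whenever $K-M\leq D^2+D$~\cite[Theorem~2]{LG}. Their protocol
is unaffected by our results, but this converse statement does not hold (see
Example~\ref{ex:nine}).

Kadhe \emph{et al.}~\cite{KHSK} identified scalar-linear PIR-SI protocols with
the codes with cooperative locality of Rawat \emph{et al.}~\cite{RMV}. They
deduced that such protocols download at least $\lceil DK/(M+D)\rceil$ messages
when $M\geq D$. We use their random-permutation argument for privacy. The graph
and expander codes of~\cite{RMV} yield protocols through the same
correspondence, and our treatment of the extreme case $M=D$ uses a standard
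sparse code of this kind (see also~\cite{SS}). These works do not locate the
smallest $K$ at which a saving is possible.

The weaker requirement of individual privacy is studied in~\cite{HKES,HS}. The
converse in~\cite{HKES} also passes to a combinatorial description of which
messages determine which. For private \emph{coded} side information, Lu and
Jafar~\cite{LJ} showed that splitting the messages can improve on the
scalar-linear capacity.

\section{Problem Formulation}

Let $[K]\triangleq\{1,\dots,K\}$. A $t$-set is a subset of $[K]$ of size $t$. A
set \emph{meets} another if they intersect, and \emph{avoids} it otherwise.

Fix $D\geq1$, $M\geq0$, and $K\geq D+M$. The database $X=(X_1,\dots,X_K)$ is
uniform on $(\F_q^m)^K$, so each message has entropy $L\triangleq m\log_2q$.
The demand index set $\bW$ and the side information index set $\bS$ form a
uniformly random pair of disjoint sets of sizes $D$ and $M$. The user knows
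$\bW$, $\bS$, and $X_{\bS}$, and sends a discrete random query $\bQ$. As
in~\cite{KHSK,HS}, the triple $(\bQ,\bW,\bS)$ is independent of $X$. (The
formulation in~\cite{HGKES} also permits dependence on $X_{\bS}$, which its
protocols do not use.) The server returns $A=\phi_{\bQ}(X)$, where the answer
maps $\phi_Q$ are arbitrary.

A \emph{PIR-SI protocol} must satisfy two conditions. The \emph{privacy
condition} is that $\bQ$ is independent of $\bW$. The \emph{recoverability
condition} is $H(X_{\bW}\mid A,\bQ,\bW,\bS,X_{\bS})=0$.

The \emph{download} of a protocol is $H(A\mid\bQ)/L$, and its \emph{rate} is
$D$ divided by the download. The \emph{capacity} $C(K,D,M)$ is the supremum of
the rates over all protocols and all $q$ and $m$. Our protocols meet their
stated downloads even when answer symbols are counted, so the results also hold
if the answer is measured by its length, or by its entropy as in~\cite{HGKES}.
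The GRS Code protocol shows that $C(K,D,M)\geq D/(K-M)$.

A protocol is \emph{vector-linear} if all its answer maps are $\F_q$-linear. It
is \emph{scalar-linear} if they are linear over $\F_{q^m}$, with each message
viewed as one element of that field. It is \emph{concealing} if
\[
H(X\mid\phi_Q(X),X_S)>0
\]
for every realization $(Q,W,S)$ of positive probability.

\begin{definition}\label{def:family}
A family $\T$ of nonempty subsets of $[K]$ is a \emph{$(K,D,M)$-concealing
family} if every $D$-set $W$ can be assigned an $M$-set $S(W)$, disjoint from
$W$, such that
\begin{itemize}
\item[(a)] every member of $\T$ that avoids $S(W)$ also avoids $W$, and
\item[(b)] some member of $\T$ avoids $S(W)$.
\end{itemize}
\end{definition}

\section{Main Results}

Theorems~\ref{thm:equiv}, \ref{thm:exact}, and~\ref{thm:threshold} are proved
in Sections~\ref{sec:equiv}, \ref{sec:exact}, and~\ref{sec:threshold}.
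Theorem~\ref{thm:scalar} follows from Example~\ref{ex:eight} and the Appendix.

\begin{theorem}\label{thm:equiv}
For all $K$, $D$, and $M$, the following are equivalent.
\begin{itemize}
\item[(i)] $C(K,D,M)>D/(K-M)$.
\item[(ii)] There is a concealing PIR-SI protocol.
\item[(iii)] There is a $(K,D,M)$-concealing family.
\end{itemize}
If they hold, then for every prime $q>\binom KD$ there is a concealing
vector-linear protocol with $m\leq\binom KD$ and download at most $K-M-1/m$.
\end{theorem}

In one direction, the family records where two databases with the same answer
differ. In the other, each member of the family gives one codeword, and generic
codewords are added until the side information has no room for more.

\begin{remark}
It matters that a concealing protocol conceals in \emph{every} execution.
Concealing with positive probability is possible whenever $M\geq1$ and
$K\geq M+2D+1$, even if $D>M$ (Example~\ref{ex:sometimes}). Thus
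\cite[Lemma~4]{HGKES}, which asserts that the user always learns everything
when $D>M$, is too strong as stated. The capacity formula of~\cite{HGKES} is
not affected, since it already follows from \cite[Lemma~3]{HGKES}.
\end{remark}

\begin{theorem}\label{thm:exact}
Every PIR-SI protocol has download at least $\min\{K-M,2D\}$. Moreover,
\[
C(K,D,M)=\begin{cases}
D/(K-M) & \text{if } K-M\leq2D,\\
1/2 & \text{if } 2D\leq K-M\leq D+K/(D+1),
\end{cases}
\]
and in both cases a scalar-linear protocol attains the capacity.
\end{theorem}

\begin{theorem}\label{thm:threshold}
For all $M\geq D\geq1$ there is an integer $K^*(D,M)$ such that
$C(K,D,M)>D/(K-M)$ if and only if $K\geq K^*(D,M)$. For an absolute constant
$c$,
\begin{equation}\label{eq:main}
0\ \leq\ K^*(D,M)-(M+2D+1)\ \leq\ \min\left\{197D,\ \frac{cD}{2^{M-D}}\right\}.
\end{equation}
We have $K^*(D,M)=M+2D+1$ if $M>D+\log_2(cD)$, or if $M\geq D^2$, or if $D$ is
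sufficiently large and $M>D+\log_2D+11$. On the other hand,
$K^*(D,D)\geq3D+2$ for all $D\geq2$.
\end{theorem}

The main step is a random family of $(D+1)$-sets. It must be dense enough that
every demand is avoided by many members. It must also be sparse enough that,
for every demand, one of these members can be isolated from all members that
meet the demand. Each side information message beyond the $D$th roughly doubles
the room between the two requirements.

\begin{remark}
When $\bS$ must be hidden along with $\bW$, the capacity is
$D/(K-M)$~\cite[Remark~2]{HGKES}. Hence, for $M\geq D$, hiding the side
information is free exactly when $K<K^*(D,M)$.
\end{remark}

\begin{remark}
Theorem~\ref{thm:threshold} locates the point at which a saving first appears,
and does not determine its size. At $K=M+2D+1$, the optimal saving is one full
message when $M\geq D^2$, by Theorem~\ref{thm:exact}. When $M$ is linear in
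$D$, the random family only guarantees a saving that is exponentially small in
$D$, using exponentially long messages. We do not know whether this is
unavoidable.
\end{remark}

\begin{theorem}\label{thm:scalar}
$C(8,2,3)\geq3/7$, whereas every scalar-linear protocol for these parameters,
over any finite field, has rate at most $2/5$.
\end{theorem}

\section{PIR-SI Problem: Reduction to Concealing Families}\label{sec:equiv}

Let $\phi$ be a map on $(\F_q^m)^K$. We say that $S$ \emph{decodes} $W$ if
$\phi(x)=\phi(x')$ and $x_S=x'_S$ together imply $x_W=x'_W$. For linear $\phi$,
this means that every vector of the kernel that vanishes on $S$ also vanishes
on $W$. We call $\phi$ \emph{admissible} if every $D$-set $W$ is decoded by an
$M$-set $S(W)$ disjoint from $W$.

\subsection{Proof of Converse for Theorem~\ref{thm:equiv}}

We begin with the necessary condition of \cite[Lemma~2]{HGKES}.

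\begin{lemma}\label{lem:necessary}
Let $Q$ be a query of positive probability in a PIR-SI protocol. Then $\phi_Q$
is admissible, with sets $S(W)$ such that every $(Q,W,S(W))$ has positive
probability.
\end{lemma}

\begin{proof}
By privacy, $(Q,W)$ has positive probability for every $W$, and hence so does
$(Q,W,S)$ for some $S$. Given this event, $X$ is still uniform. Recoverability
therefore says that $S$ decodes $W$.
\end{proof}

\begin{lemma}
Each of (i) and (ii) in Theorem~\ref{thm:equiv} implies (iii).
\end{lemma}

\begin{proof}
Choose a query $Q$ of positive probability. Under (i), take a protocol with
download less than $K-M$, and choose $Q$ with $H(\phi_Q(X))<(K-M)L$. Under
(ii), take any query of a concealing protocol. Let $S(W)$ be as in
Lemma~\ref{lem:necessary}, and let $\T$ consist of the sets
\[
\{j:x_j\neq x'_j\},\qquad x\neq x',\quad\phi_Q(x)=\phi_Q(x').
\]
Property (a) holds because $S(W)$ decodes $W$. If (b) failed for $S=S(W)$, then
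$\phi_Q(X)$ and $X_S$ would determine $X$. Under (ii) this is a contradiction.
It also gives $H(\phi_Q(X))\geq H(X\mid X_S)=(K-M)L$, which is a contradiction
under (i).
\end{proof}

\subsection{Proof of Achievability for Theorem~\ref{thm:equiv}}

Any admissible map becomes private after a random relabeling of the messages.
This argument is from \cite[Theorems~2 and~4]{KHSK}.

\begin{lemma}\label{lem:permute}
Every admissible map $\phi$ yields a PIR-SI protocol with download
$H(\phi(X))/L$. The server applies $\phi$ to a permutation of the database, in
which the demand occupies a uniformly random $D$-set $W'$ and the side
information occupies $S(W')$.
\end{lemma}

\begin{proof}
Given $W$ and $S$, the user draws a uniform $D$-set $W'$, and sends a uniformly
random permutation $\pi$ with $\pi(W)=W'$ and $\pi(S)=S(W')$. The server moves
$X_j$ to position $\pi(j)$ and applies $\phi$. Recoverability follows from
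admissibility. Given $\bW=W$, a fixed $\pi$ arises from exactly one pair
$(W',S)$, so its probability is
\[
\frac1{\binom KD}\cdot\frac1{\binom{K-D}{M}}\cdot
\frac1{D!\,M!\,(K-D-M)!}=\frac1{K!}.
\]
This does not depend on $W$, which proves privacy.
\end{proof}

\begin{example}\label{ex:sometimes}
Let $M\geq1$, $K\geq M+2D+1$, and $m=1$. Fix a $(D+1)$-set $T$, and let $\phi$
be linear with kernel spanned by the indicator vector of $T$. If $W$ meets $T$,
let $S(W)$ contain an element of $T\setminus W$. Otherwise, let $S(W)$ avoid
$T$. Then $\phi$ is admissible, and whenever $W'$ avoids $T$, the user decodes
none of the messages placed in $T$.
\end{example}

Now let $\T$ be a concealing family, and let $q>\binom KD$ be prime. Let $m$ be
the largest number of members of $\T$ that share an index. Let $u\geq1$ be the
minimum, over $W$, of the number of members that avoid $S(W)$. For a minimizing
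$W$, exactly $|\T|-u$ members meet the $M$-set $S(W)$. Hence
\[
g\triangleq Mm-(|\T|-u)\geq0.
\]

\noindent\textbf{Conceal and Fill Protocol:}

\emph{Step 1:} For each index $j$, assign distinct coordinates of the $j$th
message to the members containing $j$. For $T\in\T$, let $c_T\in(\F_q^m)^K$ be
$1$ on the coordinates assigned to $T$ and $0$ elsewhere.

\emph{Step 2:} Choose $v_1,\dots,v_g\in(\F_q^m)^K$ such that, for every $W$,
the vectors
\begin{equation}\label{eq:independent}
v_1,\dots,v_g\quad\text{and}\quad c_T\ \ (T\in\T,\ T\text{ meets }S(W))
\end{equation}
have linearly independent restrictions to the messages in $S(W)$.

\emph{Step 3:} Let $\phi$ be a surjective linear map whose kernel is spanned by
all the $c_T$ and all the $v_i$. Run the protocol of Lemma~\ref{lem:permute}.

\begin{lemma}\label{lem:fill}
The Conceal and Fill protocol is a concealing PIR-SI protocol with download
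$K-M-u/m$.
\end{lemma}

\begin{proof}
We first justify Step~2. The $c_T$ in~\eqref{eq:independent} restrict to
nonzero vectors with disjoint supports, and there are at most $|\T|-u=Mm-g$ of
them. Choose the $v_i$ one at a time. At each choice, and for each $W$, the
restrictions obtained so far span fewer than $Mm$ dimensions. The unsuitable
vectors for $W$ thus form a proper subspace. Fewer than $q$ proper subspaces
cannot cover the space, so a suitable $v_i$ exists.

Suppose that a linear combination of the $c_T$ and the $v_i$ vanishes on
$S(W)$. By Step~2, it involves only vectors $c_T$ with $T$ avoiding $S(W)$.
These members avoid $W$ by (a), so the combination vanishes on $W$. Hence
$\phi$ is admissible.

The same argument shows that a combination equal to zero involves no $v_i$.
Since the $c_T$ have disjoint supports, the kernel has dimension
$|\T|+g=Mm+u$. The answer therefore consists of $(K-M)m-u$ symbols of $\F_q$.
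Finally, by (b), adding a suitable $c_T$ to the permuted database changes
neither the answer nor the side information, so the protocol is concealing.
\end{proof}

Deleting members from $\T$ preserves (a), and keeping one member for each $W$
preserves (b). We may therefore assume $m\leq|\T|\leq\binom KD$. This completes
the proof of Theorem~\ref{thm:equiv}.

\begin{example}\label{ex:eight}
Let $(K,D,M)=(8,2,3)$. Index the messages by the nonzero points of the affine
plane $\F_3^2$, and let $\T$ be the eight lines that miss the origin. Given a
pair $W$, let $\ell$ be the line through it. At least one of the two other
lines parallel to $\ell$ belongs to $\T$. Call it $T$, and let $S(W)$ be the
three indices outside $W\cup T$.

A line other than $T$ that lies in $W\cup T$ has at most one point in $T$. It
would therefore equal $\ell$ and meet $T$, which is impossible. So $\T$ is
concealing, with $m=3$ and $u=1$. The user downloads $14$ symbols in place of
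the $15$ used by the GRS Code protocol, and the rate is $6/14=3/7$.
\end{example}

\section{PIR-SI Problem: The Case of Small $K-M$}\label{sec:exact}

\subsection{Proof of Converse for Theorem~\ref{thm:exact}}

By Lemma~\ref{lem:necessary}, it suffices to treat one admissible map.

\begin{lemma}\label{lem:2D}
If $\phi$ is admissible, then $H(\phi(X))\geq\min\{K-M,2D\}L$.
\end{lemma}

\begin{proof}
Write $A=\phi(X)$. Fix $W$ and $S=S(W)$, and choose a set $U$ of size
$\min\{K-M-D,D\}$ outside $W\cup S$. The set $U$ lies in some $D$-set, whose
decoding set avoids $U$. Thus $A$ and $X_{[K]\setminus U}$ determine $X_U$.
Since $A$ and $X_S$ determine $X_W$,
\[
H(A)\geq H(A,X_W\mid X_S)=DL+H(A\mid X_{W\cup S})
\geq DL+H(A\mid X_{[K]\setminus U})=(D+|U|)L.\qedhere
\]
\end{proof}

\subsection{Proof of Achievability for Theorem~\ref{thm:exact}}

The GRS Code protocol settles the case $K-M\leq2D$. Assume now that
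$2D\leq K-M\leq D+K/(D+1)$. Take $m=1$ and $q\geq K$, and let
$\omega_1,\dots,\omega_K\in\F_q$ be distinct.

\medskip
\noindent\textbf{Twin GRS Protocol:}

\emph{Step 1:} Partition $[K]$ into $D+1$ parts, each of size at least
$K-M-D$. Label the parts by distinct elements of $\F_q$, and let $\alpha_j$ be
the label of the part containing $j$.

\emph{Step 2:} Let $\phi(x)$ consist of the $2D$ symbols
\[
A_i=\sum_{j=1}^K\omega_j^{i-1}x_j,\qquad
A'_i=\sum_{j=1}^K\alpha_j\omega_j^{i-1}x_j,\qquad i\in[D],
\]
and run the protocol of Lemma~\ref{lem:permute}.

\begin{lemma}
The Twin GRS protocol is a PIR-SI protocol of rate $1/2$.
\end{lemma}

\begin{proof}
Every $D$-set $W$ avoids some part, say the one labeled $\alpha$. Choose a
subset $T$ of this part of size $K-M-D$, and let
$S(W)=[K]\setminus(W\cup T)$. The symbols $A'_i-\alpha A_i$ do not involve
$x_T$. Removing the terms in $x_{S(W)}$ leaves
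\[
\sum_{j\in W}\omega_j^{i-1}(\alpha_j-\alpha)x_j,\qquad i\in[D].
\]
This Vandermonde system determines $x_W$, because $\alpha_j\neq\alpha$ on $W$.
So $\phi$ is admissible. The download is at most $2D$, and equals $2D$ by
Lemma~\ref{lem:2D}.
\end{proof}

\begin{example}\label{ex:nine}
For $(K,D,M)=(9,2,4)$, three parts of size three give a scalar-linear protocol
with download $4$. Here $K-M=5\leq D^2+D$, so \cite[Theorem~2]{LG} would
require download $5$.
\end{example}

\section{PIR-SI Problem: The Threshold for $D\leq M$}\label{sec:threshold}

Let $K^*(D,M)$ be the least $K$ for which a $(K,D,M)$-concealing family exists.
It is finite by Lemmas~\ref{lem:monotone} and~\ref{lem:sparse} below. By
Theorem~\ref{thm:equiv} and the next lemma, it is the threshold described in
Theorem~\ref{thm:threshold}.

\begin{lemma}\label{lem:monotone}
A $(K,D,M)$-concealing family is also $(K+1,D,M)$-concealing and
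$(K+1,D,M+1)$-concealing. In particular, $K^*(D,M)-M$ is nonincreasing in $M$.
\end{lemma}

\begin{proof}
The new index $z=K+1$ lies in no member. If $z\notin W$, use $S(W)$ for the
first claim and $S(W)\cup\{z\}$ for the second. If $z\in W$, replace $z$ by
some $y\in[K]\setminus W$ to obtain $W'$. Use $S(W')$ for the first claim and
$S(W')\cup\{y\}$ for the second. A member that avoids $S(W')$ avoids $W'$, and
hence avoids both $W$ and $y$. This gives (a) and (b).
\end{proof}

\subsection{Proof of Converse for Theorem~\ref{thm:threshold}}

Theorem~\ref{thm:exact} gives $K^*(D,M)\geq M+2D+1$. The next lemma shows that
equality can fail.

\begin{lemma}
For $D\geq2$ there is no $(3D+1,D,D)$-concealing family.
\end{lemma}

\begin{proof}
Suppose there is one. Every member has at least $D+1$ elements, since a member
contained in some $W$ would violate (a). By (a) and (b), exactly one member
avoids $S(W)$, namely the $(D+1)$-set $T(W)=[K]\setminus(W\cup S(W))$. Thus
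$S(W)$ determines $W$. The map $W\mapsto S(W)$ is therefore a bijection on
$D$-sets, and every $D$-set is avoided by exactly one member.

If two distinct sets $T(W)$ intersected, at least $D$ indices would lie outside
their union, and some $D$-set would be avoided by both. So the distinct sets
$T(W)$ are disjoint, and there are at most two of them. As $D\geq2$, some
$D$-set $W$ meets all of them. This contradicts $W\cap T(W)=\emptyset$.
\end{proof}

\subsection{Proof of Achievability for Theorem~\ref{thm:threshold}}

We use the following form of Freedman's inequality~\cite{Freedman}. Let $f$ be
a function of independent Bernoulli$(p)$ variables, and suppose that changing
the $i$th variable changes $f$ by at most $w_i\leq w$. Then, for $t>0$,
\begin{equation}\label{eq:freedman}
\mathbb P(f\geq\mathbb Ef+t)\leq
\exp\left(-\frac{t^2}{2\left(p\sum_iw_i^2+wt\right)}\right).
\end{equation}
This applies because the $i$th increment of the Doob martingale of $f$ is at
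most $w_i$ in absolute value and has conditional variance at most $pw_i^2$.

\begin{lemma}\label{lem:random}
There is a constant $D_0$ with the following property. Let $D\geq D_0$, let $a$
be an integer with $16\leq a\leq\log_2D+12$, and let
$b=\lfloor2^{11-a}D\rfloor$. Then a concealing family exists for $M=D+a$ and
$K=M+2D+1+b$.
\end{lemma}

\begin{proof}
All estimates are for large $D$ and are uniform in $a$. Put
\[
r=D+1,\qquad N=K-M=2D+1+b,\qquad n=K-D=N+a.
\]
Since $a2^{11-a}\leq1/2$ and $a^2\leq D/2$, we have $a(a+b)\leq D$, and hence
$a+b\leq D/16$. Form $\T$ by selecting each $r$-set independently with
probability
\begin{equation}\label{eq:p}
p=\frac{12D}{\binom nr}\leq\frac{12D(D+1)}{4^D}.
\end{equation}
We will twice use the bound $\binom{t-j}{r}\leq\binom tr(1-r/t)^j$. It first
shows that the expected number of members inside an $N$-set satisfies
\begin{equation}\label{eq:nu}
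\nu\triangleq p\binom Nr\leq12D\left(1-\frac rn\right)^a
\leq\frac{12D}{2^a}\left(1+\frac{a+b}{2D}\right)^a
\leq\frac{20D}{2^a}\leq\frac{b+1}{100}.
\end{equation}

Fix a $D$-set $W$. Call an $r$-set \emph{inner} if it avoids $W$, and
\emph{outer} otherwise. It suffices to find an $N$-set $Z\supseteq W$ that
contains a selected inner set and no selected outer set, for then
$S(W)=[K]\setminus Z$ satisfies (a) and (b).

A \emph{frame} consists of an inner set $T$, selected or not, and a list of $b$
disjoint pairs of indices outside $W\cup T$. Choosing one index from each pair
and adding $W\cup T$ gives $2^b$ sets of size $N$, the \emph{candidates} of the
frame. A candidate is \emph{clean} if it contains no selected outer set. A
frame is \emph{good} if it has a clean candidate, and \emph{bad} otherwise.
(When $b=0$, a frame is just a set $T$, and its only candidate is $W\cup T$.)

\smallskip
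\emph{Step 1: A fixed frame is bad with probability at most $1/16$.}
Let $Y$ be the number of its clean candidates. All candidates have the same
probability $\eta>0$ of being clean. Two candidates that differ in $j$ pairs
share at most $\binom{N-j}{r}\leq\binom Nr(2/3)^j$ outer sets, since
$N\leq3r$. Using $(1-p)^{-1}\leq e^{2p}$, both are clean with probability at
most $\eta^2\exp(2\nu(2/3)^j)$.

Let $J$ be binomial with parameters $b$ and $1/2$. Chebyshev's inequality and
the convexity bound $e^{xy}-1\leq y(e^x-1)$ for $0\leq y\leq1$ give
\[
\mathbb P(Y=0)\leq\frac{\mathbb EY^2}{(\mathbb EY)^2}-1
\leq\mathbb E\left[e^{2\nu(2/3)^J}-1\right]
\leq(e^{2\nu}-1)\left(\frac56\right)^b.
\]
By~\eqref{eq:nu} and $e^x-1\leq xe^x$, the right side is at most
\[
0.024\,(b+1)\left(\tfrac56e^{0.02}\right)^{b+1}
\leq0.024\,(b+1)e^{-0.16(b+1)}\leq\frac{0.024}{0.16\,e}<\frac1{16}.
\]

\smallskip
\emph{Step 2: Except with probability $2^{-4D+o(D)}$, at least a quarter of the
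frames are good.}
For $1\leq s\leq D$, there are $\binom D{s-1}\binom ns$ outer sets $U$ with
$|U\setminus W|=s$. Such a set can affect a frame only if $U\setminus W$ lies
among the $r+2b$ indices of that frame. The fraction of frames for which this
happens is
\[
w_U=\frac{\binom{r+2b}{s}}{\binom ns}\leq\left(\frac{r+2b}{n}\right)^s
\leq\left(\frac9{16}\right)^s.
\]
Call $U$ \emph{heavy} if $w_U>D^{-2}$, and \emph{light} otherwise. A heavy set
has $s\leq4\ln D$, so there are $2^{o(D)}$ heavy sets. By~\eqref{eq:p}, two or
more of them are selected with probability at most $2^{-4D+o(D)}$.

Let $f$ be the fraction of frames that are bad when the heavy sets are ignored.
Step~1 gives $\mathbb Ef\leq1/16$. Changing the selection of a light set $U$
changes $f$ by at most $w_U\leq D^{-2}$. Also, since
$(9/16)^s\leq(3/4)^{s-1}(3/4)^s$,
\[
p\sum_Uw_U^2\leq p\sum_{s=1}^D\binom D{s-1}\binom{r+2b}{s}
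\left(\frac9{16}\right)^s\leq p\left(\frac74\right)^{D+r+2b}\leq D^{-2}.
\]
The last inequality follows from~\eqref{eq:p}, $b\leq D/16$, and
$(7/4)^{17/8}<4$. Now~\eqref{eq:freedman} with $t=1/16$ gives
$\mathbb P(f\geq1/8)\leq e^{-D^2/600}$.

If $f<1/8$ and at most one heavy set is selected, the fraction of bad frames is
at most $1/8+9/16<3/4$. This proves the claim.

\smallskip
\emph{Step 3: Some good frame has its inner set selected.}
Whether a frame is good depends only on the outer sets. Condition on any
selection of these for which at least a quarter of the frames are good. Every
inner set serves as $T$ in the same number of frames, so at least
$\frac14\binom nr$ inner sets do so in a good frame. The inner sets are
selected independently of the outer ones. Hence none of these sets is selected
with probability at most $\exp(-\frac p4\binom nr)=e^{-3D}$. If one is
selected, a clean candidate of its good frame is the required set $Z$.

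\smallskip
Each $W$ thus fails with probability at most $2^{-4D+o(D)}$. There are at most
$2^K\leq2^{3.1D}$ choices of $W$, so with positive probability none fails.
\end{proof}

Lemma~\ref{lem:random} needs $M-D\geq16$. For the remaining values we combine
repetition with a random sparse code and the usual peeling decoder.

\begin{lemma}\label{lem:sparse}
$K^*(D,D)\leq200D$ for every $D\geq1$.
\end{lemma}

\begin{proof}
Take a binary matrix with $10D$ columns and six blocks of $D$ rows. In each
block, give each column a single $1$ in an independent, uniformly random row.
Call a nonempty set $J$ of columns \emph{stopping} if no row has exactly one
$1$ in $J$.

A stopping set of size $j$ occupies at most $i=\lfloor j/2\rfloor$ rows of each
block. For $j\leq D/20$ and one block, this has probability at most
$\binom Di(i/D)^j\leq(ej/2D)^{j/2}$. So the expected number of stopping sets of
size at most $D/20$ is at most
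\[
\sum_{1\leq j\leq D/20}\left(\frac{10eD}{j}\right)^j
\left(\frac{ej}{2D}\right)^{3j}
\leq\sum_{j\geq1}\left(\frac{5e^4}{4\cdot400}\right)^j<1.
\]
Fix a matrix with no such stopping set. Split the support of each row into as
few rows of weight at most $21$ as possible. This creates no stopping set, and
leaves at most $6D+60D/21<9D$ rows. The kernel thus has dimension greater than
$D$.

Repeat each coordinate of the kernel $20$ times. This gives a code of length
$K=200D$ and dimension greater than $D$. Let $\phi$ be its syndrome map, which
outputs fewer than $K-D$ bits. By Lemma~\ref{lem:permute} and
Theorem~\ref{thm:equiv}, it remains to show that $\phi$ is admissible for
$M=D$.

Given $W$, let $J$ be the set of coordinates whose $20$ copies all lie in $W$,
so that $|J|\leq D/20$. At most $D-20|J|$ other coordinates have a copy in $W$.
Read each of them from a copy outside $W$. Since no subset of $J$ is stopping,
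the coordinates in $J$ can then be recovered one at a time, each from one row.
Each such row needs at most $20$ coordinates outside $J$, and these have copies
outside $W$. In total, at most $D$ positions outside $W$ are read. Pad them to
a $D$-set $S(W)$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:threshold}]
Write $a=M-D$ and $E=K^*(D,M)-(M+2D+1)$. Lemmas~\ref{lem:monotone}
and~\ref{lem:sparse} give $E\leq197D$. If $M\geq D^2$, then $K=M+2D+1$
satisfies $K-M\leq D+K/(D+1)$, so Theorem~\ref{thm:exact} gives $E=0$.

Let $D\geq D_0$, where we may assume $D_0\geq16$. Lemma~\ref{lem:random} gives
$E\leq\lfloor2^{11-a}D\rfloor$ for $16\leq a\leq\lfloor\log_2D\rfloor+12$. At
the upper end of this range the bound is zero. By Lemma~\ref{lem:monotone},
$E=0$ for every $a>\log_2D+11$.

In all cases not yet covered, either $a<16$, or $D<D_0$ and $M<D^2$. Then
$a\leq D_0^2$, and so $E\leq197D\leq cD/2^a$ with $c=197\cdot2^{D_0^2}$. This
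proves~\eqref{eq:main}. Since $E$ is an integer, it vanishes when
$a>\log_2(cD)$.
\end{proof}

\appendix[Scalar-Linear Converse for Theorem~\ref{thm:scalar}]

Suppose that a scalar-linear protocol for $(K,D,M)=(8,2,3)$ has download less
than $5$. By Lemma~\ref{lem:necessary}, some $4\times8$ matrix defines an
admissible map. For a pair $W$, let $T$ be the three indices outside
$W\cup S(W)$. Admissibility says that every linear dependence among the columns
in $W\cup T$ has zero coefficients on $W$. Hence any two columns are
independent, and the spans of $W$ and $T$ intersect trivially. It follows that
$T$ has rank two.

The columns therefore give eight distinct \emph{marked} points in projective
$3$-space. Call a line \emph{rich} if it contains at least three marked points.
We have shown that the line through any two marked points is disjoint from some
rich line. We obtain a contradiction by finding two marked points that together
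meet every rich line.

Take a rich line $\ell_1$, and then a rich line $\ell_2$ disjoint from it. At
most two marked points, say $x$ and $y$, lie outside $\ell_1\cup\ell_2$.
Through each of them there is a unique \emph{transversal}, that is, a line
meeting both $\ell_1$ and $\ell_2$. Any further rich line contains at most one
point of each $\ell_i$. So it is either the line $xy$, or one of these
transversals with marked points on both $\ell_1$ and $\ell_2$. There are two
cases.

\begin{itemize}
\item[(i)] The line $xy$ is not rich, or fewer than two marked points lie
outside $\ell_1\cup\ell_2$. Choose one marked point on $\ell_1$ and one on
$\ell_2$. If the transversal through $x$ is rich, take the first point on it.
If the transversal through $y$ is rich, take the second point on it.

\item[(ii)] The line $xy$ is rich. By symmetry, assume that it contains a
marked point $z_1\in\ell_1$. Then $x$, $y$, and $\ell_1$ lie in a plane, which
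meets $\ell_2$ in a single point $z_2$. Both transversals lie in this plane,
and so pass through $z_2$. If $z_2$ is marked, choose $z_1$ and $z_2$.
Otherwise the only rich lines are $\ell_1$, $\ell_2$, and $xy$, and we choose
$z_1$ and any marked point on $\ell_2$.
\end{itemize}

In both cases the chosen pair meets every rich line. Hence every scalar-linear
protocol has download at least $5$, and rate at most $2/5$.

\end{document}
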